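# A SHORT PROOF OF PRÉKOPA'S THEOREM ON LOGARITHMIC CONCAVE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probability measure on $\mathbb R^n$ with a logarithmic concave density is logarithmic concave on convex sets. We give a proof of this theorem of Prékopa that treats all dimensions at once and uses only affine substitutions and Tonelli's theorem. The underlying midpoint inequality is immediate with the constant $2^{-n}$. Because convolution is commutative, any valid constant can be replaced by its square root, so the inequality holds with the constant $1$. We also derive the applications to stochastic programming, under their original hypotheses.

## 1 Introduction

A stochastic programming problem with decision vector $x$ and random bounds $\beta_t$ often contains a constraint of the form

$$\mathbf P\{u_t(x)\ge\beta_t,\ t\in T\}\ge p. \tag{1.1}$$

In [13], Prékopa gave conditions under which models containing such constraints are convex programs. They are expressed in terms of logarithmic concavity.

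A nonnegative function $\rho$ on a convex set is *logarithmic concave* if $\rho(\lambda x+(1-\lambda)y)\ge\rho(x)^\lambda\rho(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. A probability measure is given the same name if

$$\mathbf P\{\lambda A+(1-\lambda)B\}\ge \mathbf P\{A\}^{\lambda}\,\mathbf P\{B\}^{1-\lambda},\qquad 0<\lambda<1, \tag{1.2}$$

for all convex sets $A,B$ for which these probabilities are defined. The theory in [13] rests on the following theorem, which is quoted there from [12].

**THEOREM 1.1.** *Let $\rho=e^{-Q}$ be a probability density on $\mathbb R^n$, where $Q:\mathbb R^n\to(-\infty,+\infty]$ is convex. Then the measure $\mathbf P\{G\}=\int_G\rho(x)\,dx$ satisfies* (1.2) *for all convex sets $A,B\subset\mathbb R^n$ and all $0<\lambda<1$.*

The original proof combines a one-dimensional integral inequality with the Brunn–Minkowski theorem. The simplest later proofs known to us settle the case of the line and then use induction on the dimension (see [7, 15]). On the line there are two standard methods, with roots in the work of Henstock and Macbeath [8]. The first, used by Brascamp and Lieb [3], normalizes the suprema, writes the integrals in terms of level sets, and applies the one-dimensional Brunn–Minkowski inequality. The second constructs and differentiates a monotone transport map. Both end with the inequality of the arithmetic and geometric means. Other proofs use Brownian motion [4], Gaussian interpolation [11], or a transport of heights combined with the Brunn–Minkowski theorem [9].

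The proof below needs no induction, one-dimensional case, level-set decomposition, transport map or differentiation. It invokes no auxiliary inequality, not even that of the means. Its whole substance is Lemma 2.1, proved by one substitution and one change in the order of integration. The level-set proof is also short, so the gain over it lies in the smaller number of ideas and tools rather than in length. We obtain Theorem 1.1 in full. The more general Prékopa–Leindler inequality for arbitrary measurable functions, which the standard methods give for all weights, is obtained here only for the weight $\frac12$.

The closest earlier argument is Ball's convolution inequality [1, Lemma 6.1], from which we take the idea of applying an integral inequality to the integrands of convolutions. That idea is normally used to reduce a problem to Gaussian functions, through the heat equation or the central limit theorem; see [1, 10]. Doubling the variables to reduce logarithmic concavity to a symmetric statement is also an old device (compare [5]), and the removal of a lossy constant recalls the tensor power trick. The step we have not seen elsewhere is to convolve the triple $(f,g,h)$ with the *exchanged* triple $(g,f,h)$, which makes the constant improve itself.

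Theorem 1.1 is proved in Sections 2 and 3. Section 4 treats the constraint (1.1), the principal application in [13], and Section 5 treats the other results of [13] that depend on logarithmic concavity. All the statements are known. The applications follow Prékopa's deductions with small changes and are included for completeness.

## 2 The integral inequality for the midpoint

Integrals without a stated domain are Lebesgue integrals over $\mathbb R^n$. They may be infinite, and $0\cdot\infty=0$. We call a triple $(f,g,h)$ of measurable functions $\mathbb R^n\to[0,\infty)$ *admissible* if

$$h\Big(\frac{x+y}{2}\Big)^2\ge f(x)\,g(y)\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.1}$$

**LEMMA 2.1.** *Every admissible triple satisfies $\left(\int h\right)^2\ge\int f\int g$.*

*Proof.* Let $c$ be the largest number in $[0,1]$ such that

$$\int h\ \ge\ c\,\min\Big\{\int f,\ \int g\Big\}\qquad\text{for every admissible triple on }\mathbb R^n. \tag{2.2}$$

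First, $c\ge2^{-n}$. Indeed, by symmetry we may assume $\sup f\le\sup g$. Take square roots in (2.1), integrate over $x$, and take the supremum over $y$. This gives

$$2^n\int h\ \ge\ \big(\sup\sqrt g\,\big)\int\sqrt f\ \ge\ \int f .$$

Next, let $(f,g,h)$ be any admissible triple and fix $z\in\mathbb R^n$. The three functions of $x$

$$f(x)g(z-x),\qquad g(x)f(z-x),\qquad h(x)h(z-x)$$

again form an admissible triple: multiply (2.1) for the pair $(x,y)$ by (2.1) for the pair $(z-y,\,z-x)$. The first two functions have the same integral, by the substitution $x\mapsto z-x$. Hence (2.2) gives

$$\int h(x)h(z-x)\,dx\ \ge\ c\int f(x)g(z-x)\,dx .$$

Integrating over $z$, we obtain by Tonelli's theorem

$$\Big(\int h\Big)^2\ \ge\ c\int f\int g. \tag{2.3}$$

Thus (2.2) also holds with $\sqrt c$ in place of $c$, and so $\sqrt c\le c$. Since $0<c\le1$, it follows that $c=1$, and (2.3) is the assertion. □

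The argument is easy to picture when $f,g,h$ are the indicators of convex sets $A$, $B$ and $C=\frac12(A+B)$. The sets $A\cap(z-B)$ and $B\cap(z-A)$ are reflections of each other in the point $z/2$, so they have equal volume. Their Minkowski average lies in $C\cap(z-C)$. Integration over $z$ turns the volumes of these intersections into the products $|A|\,|B|$ and $|C|^2$, while the constant has been paid only once.

## 3 Passage to arbitrary weights and proof of Theorem 1.1

It remains to use the classical fact that a midpoint concave function which is bounded below is concave [2]. We include the argument. The resulting statement is Prékopa's theorem on marginals [14]. Convex sets, and therefore logarithmic concave functions, are Lebesgue measurable, so all the integrals below are defined.

**LEMMA 3.1.** *Let $F:[0,1]\times\mathbb R^n\to[0,\infty)$ be logarithmic concave, and put $M(t)=\int F(t,x)\,dx$. Then $M(\lambda)\ge M(1)^\lambda M(0)^{1-\lambda}$ for $0<\lambda<1$.*

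*Proof.* We may assume $M(0),M(1)>0$. For any finite positive $a\le M(1)$ and $b\le M(0)$, division by $a^tb^{1-t}$ keeps $F$ logarithmic concave. It therefore suffices to show that $M(0),M(1)\ge1$ implies $m:=\inf_{[0,1]}M\ge1$.

Choose $y$ with $F(0,y)>0$. For $t\ge\frac12$ we have

$$M(t)=t^n\int F(t,\,tx+(1-t)y)\,dx\ \ge\ 2^{-n}\int\min\{F(1,x),F(0,y)\}\,dx .$$

The last integral is positive and independent of $t$. Exchanging the endpoints gives such a bound for $t\le\frac12$. Hence $m>0$.

Every $t\in[0,1]$ is the midpoint of an endpoint $e\in\{0,1\}$ and a point $s\in[0,1]$. The triple $(F(e,\cdot),F(s,\cdot),F(t,\cdot))$ is admissible, so Lemma 2.1 gives $M(t)^2\ge M(e)M(s)\ge m$. Thus $m^2\ge m$, and $m\ge1$. □

*Proof of Theorem 1.1.* We may assume that $A$ and $B$ are nonempty. Since they are convex, the set

$$K=\{(t,x):\ 0\le t\le1,\ x\in tA+(1-t)B\}$$

is the convex hull of $(\{1\}\times A)\cup(\{0\}\times B)$. Hence $F(t,x)=\rho(x)\mathbf 1_K(t,x)$ is logarithmic concave. For this function $M(t)=\mathbf P\{tA+(1-t)B\}$, and Lemma 3.1 gives (1.2). □

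## 4 Logarithmic concavity of the probabilistic constraint

Let $T$ be a finite set or a bounded interval, and let $\beta_t$, $t\in T$, be real random variables on a complete probability space. When $T$ is an interval we assume, as in [13], that the process is separable in the sense of Doob [6]. By that definition there are a countable set $D\subset T$ and a null event $N$ such that, outside $N$,

$$\sup_{t\in I\cap T}\beta_t=\sup_{t\in I\cap D}\beta_t\qquad\text{for every open interval }I. \tag{4.1}$$

The following statement contains Theorem 4.1 of [13]. The differentiability and weak continuity assumed there are not needed.

**THEOREM 4.1.** *Let the functions $u_t$, $t\in T$, be concave on a convex set $H$, and let all finite-dimensional distributions of $\beta_t$ be logarithmic concave. If $T$ is an interval, assume also that the process is separable and that $t\mapsto u_t(x)$ is piecewise continuous for each $x\in H$. Then $\mathbf P\{u_t(x)\ge\beta_t,\ t\in T\}$ is a logarithmic concave function of $x\in H$.*

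*Proof.* Fix $x,y\in H$ and $0<\lambda<1$, and put $w=\lambda x+(1-\lambda)y$. For $S\subset T$ and $v\in H$ write $E_S(v)=\{\beta_t\le u_t(v),\ t\in S\}$.

If $S$ is finite, the orthants $O(v)=\{z\in\mathbb R^S: z_t\le u_t(v),\ t\in S\}$ satisfy $O(w)\supset\lambda O(x)+(1-\lambda)O(y)$ by concavity. Hence (1.2) gives

$$\mathbf P\{E_S(w)\}\ge\mathbf P\{E_S(x)\}^\lambda\,\mathbf P\{E_S(y)\}^{1-\lambda}. \tag{4.2}$$

This settles the case of finite $T$. By continuity of $\mathbf P$ along decreasing events, (4.2) also holds for countable $S$.

If $T$ is an interval, let $S$ be the countable set consisting of $D$ and the discontinuity points of $t\mapsto u_t(v)$ for $v=x,y,w$. For such $v$, suppose that $E_S(v)$ occurs and $N$ does not. If $t\in T\setminus S$ and $I$ is an open interval containing $t$, then (4.1) yields

$$\beta_t\le\sup_{s\in I\cap D}\beta_s\le\sup_{s\in I\cap T}u_s(v).$$

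The right-hand side tends to $u_t(v)$ as $I$ shrinks to $t$. Therefore $E_S(v)\setminus N\subset E_T(v)\subset E_S(v)$. So $E_T(v)$ is an event with the same probability as $E_S(v)$, and (4.2) holds with $T$ in place of $S$. □

By Theorem 1.1, the hypothesis on the finite-dimensional distributions holds whenever they have logarithmic concave densities. It also holds for affine images of such distributions, since an affine map $L$ satisfies

$$L^{-1}(\lambda A+(1-\lambda)B)\supset\lambda L^{-1}(A)+(1-\lambda)L^{-1}(B).$$

In particular it holds for every Gaussian process, degenerate or not.

## 5 Conditional expectations and the two-stage model

The constraints on conditional expectations in [13] are handled by Theorem 5.1 of that paper, which follows from one application of Lemma 3.1.

**THEOREM 5.1.** *Let the random variable $\beta$ have a logarithmic concave density $\rho$ and a finite expectation. Put $r(z)=\mathbf E\{\beta-z\mid\beta>z\}$ if $\mathbf P\{\beta>z\}>0$, and $r(z)=0$ otherwise. Then $r$ is nonincreasing on $\mathbb R$.*

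*Proof.* The function $\max\{v-z,0\}\,\rho(v)$ is logarithmic concave in $(z,v)$. By Lemma 3.1, applied on each segment of the $z$-axis, the function

$$G(z)=\int_{\mathbb R}\max\{v-z,0\}\,\rho(v)\,dv=\int_z^\infty\mathbf P\{\beta>v\}\,dv$$

is logarithmic concave too. It is finite, and $G'(z)=-\mathbf P\{\beta>z\}$. On the interval where $\mathbf P\{\beta>z\}>0$, the function $1/r=-(\log G)'$ is therefore positive and nondecreasing. To the right of this interval $r$ vanishes. □

The two-stage model requires Theorem 7.1 and Lemma 7.2 of [13], which we state together.

**THEOREM 5.2.** *Let the random vector $\beta$ have a logarithmic concave density $\rho$ on $\mathbb R^m$.*

(a) *For vectors $d_1,\dots,d_k\in\mathbb R^m$ and an $m\times n$ matrix $W$, the probability $\mathbf P\{d_i'\beta\le d_i'Wx,\ i=1,\dots,k\}$ is logarithmic concave in $x\in\mathbb R^n$.*

(b) *For every nonzero $d\in\mathbb R^m$, the random variable $d'\beta$ has a logarithmic concave density.*

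*Proof.* (a) The convex sets $A(x)=\{z: d_i'z\le d_i'Wx,\ i=1,\dots,k\}$ satisfy

$$A(\lambda x+(1-\lambda)y)\supset\lambda A(x)+(1-\lambda)A(y),$$

so the assertion follows from Theorem 1.1.

(b) The case $m=1$ is immediate. For $m>1$, choose an invertible matrix $L$ with first row $d'$. Then $d'\beta$ has the density

$$q(s)=|\det L|^{-1}\int_{\mathbb R^{m-1}}\rho\big(L^{-1}(s,y)\big)\,dy,$$

which satisfies the inequality of logarithmic concavity by Lemma 3.1. It is also finite everywhere. Indeed, if $q(s)=\infty$, choose $s_1\ne s$ with $q(s_1)>0$. Then $q$ would be infinite between $s$ and $s_1$, contradicting $\int_{\mathbb R}q=1$. □
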